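\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\QED}{$\mathcal{QED}$.\medskip}
\allowdisplaybreaks
\begin{document}

\title{Testing Arbitrarily Many Zero Restrictions with Oracle Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hill (2020) shows that a bootstrapped max-test of $k$ zero restrictions in a nonlinear regression is asymptotically exact and consistent when $k=o(\sqrt n/\ln^4 n)$. The Gaussian approximation behind such tests is now known to hold for $\ln k=o(n^{1/3})$, and in general no further. We construct a new p-value from the same max-statistic. It is asymptotically exact and consistent for every $k$, including $k=\infty$, under heteroscedastic martingale difference errors with four moments. Under homoscedasticity it also reproduces, in total variation and in every dimension, the non-null distribution of an exact Monte Carlo p-value. Given enough moments, this holds for signals that vanish at any polynomial rate. Without nuisance parameters, and for signals of size $o(n^{-1/4}/\ln n)$ per observation, the power is at least that of the exact max-test under Gaussian errors with known variance. The exponent $1/4$ cannot be improved. The p-value is randomized, and we do not give an efficient algorithm for it.

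\medskip\noindent\textbf{Key words and phrases}: high dimension, max-test, martingale, oracle power.

\noindent\textbf{AMS classifications}: 62G10, 62F05, 60G42.\quad\textbf{JEL classifications}: C12, C55.
\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
y_t=f(x_t,\beta_0)+\epsilon_t,\qquad t=1,\dots,n,\qquad \beta_0=[\delta_0',\theta_0']',
\end{equation}
where $f$ is known, the nuisance parameter $\delta_0$ has fixed dimension $k_\delta$, and $\theta_0$ has dimension $k_\theta\in\mathbb N\cup\{\infty\}$. We test
\[
H_0:\theta_0=0\quad\text{against}\quad H_1:\theta_0\neq0 .
\]
Following Ghysels, Hill and Motegi (2020), Hill (2020) fits for each $i\le k_{\theta,n}$ the small model that contains only $\delta$ and $\theta_i$. From the estimates $\hat\theta_i$ and weights $\mathcal W_{n,i}$ he forms
\begin{equation}\label{stat}
\T_n(y)=\sup_{1\le i\le k_{\theta,n}}\big|\sqrt n\,\mathcal W_{n,i}\hat\theta_i\big| .
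\end{equation}
His main result, Theorem 4.8, says that a wild bootstrap p-value for $\T_n$ gives a consistent test with correct asymptotic size. It requires independent data, sub-exponential tails and $k_{\theta,n}=o(\sqrt n/\ln^4n)$.

We remove the restriction on $k_{\theta,n}$ altogether. This requires a different p-value, because for large $k_{\theta,n}$ the wild bootstrap can reject a true null with probability tending to one (Theorem \ref{th:sharp}). Our main result, Theorem \ref{th:main}, gives three properties for every $k_{\theta,n}\in\mathbb N\cup\{\infty\}$ and all weights.

First, the p-value is asymptotically uniform under $H_0$. The errors may be skewed, heteroscedastic martingale differences with four moments. No moment or dependence condition is placed on the tested covariates, and no expansion of the $\hat\theta_i$ is needed. Second, the test is consistent.

These two properties alone could be had by giving up the power of the max-test, for example by splitting the sample. The third property shows that we do not give it up. Call \emph{oracle} the exact Monte Carlo p-value for $\T_n$ in an experiment where the errors really are Gaussian, or really are random signs. Under homoscedasticity, the distribution of our p-value matches that of the oracle against local alternatives of every shape, whatever the true error law. Nuisance parameters enter this comparison through a projection of the signal, which we study in Section \ref{sec:example}.

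The construction starts from the oracle p-value, viewed as a function of simulated errors. It replaces them by residuals one block at a time, always through an affine map. Affinity makes the null distribution depend on the errors only through their conditional means. The affine maps must be shrunk so that probabilities stay nonnegative, and the main technical step is to show that this shrinkage does not destroy power.

The result has limits. The p-value is randomized, and direct evaluation takes time exponential in the number of blocks. The theorem therefore describes what is statistically attainable; it does not supply a practical algorithm. Covariates are strictly exogenous, as in Hill (2020). Size is robust to heteroscedasticity of unknown form, but the power comparison needs homoscedasticity or a bound on the variances.

Section \ref{sec:rec} develops the recursion. Section \ref{sec:pvalue} defines the p-value and states the main theorem. Section \ref{sec:example} treats linear regression, and Section \ref{sec:concl} concludes. The remaining proofs are in the Appendix.

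\subsection{Related Literature}

\subsubsection{Max-Statistics and Gaussian Approximations}

Bootstrap theory for maxima goes back to Chernozhukov, Chetverikov and Kato (2013). For the statistic (\ref{stat}) in an iid homoscedastic linear model, Hill (2023) allows $\ln k=o(n^{1/7})$. Chernozhukov, Chetverikov, Kato and Koike (2026a) bound the Gaussian approximation error over rectangles by a multiple of $(\ln^3k/n)^{1/2}$, for bounded independent observations with arbitrary correlations. They show that this is sharp; see also Lopes and Masini (2026). With a correlation gap and vanishing third moments the sharp range is $\ln k=o(n^{1/2})$ (Chernozhukov, Chetverikov, Kato and Koike, 2026b). These barriers do not apply here because we never approximate the sampling distribution of $\T_n$.

\subsubsection{Martingale and Randomization Tests}

Sequential selection and sample splitting reduce a high dimensional statistic to a scalar one with a normal limit (Luedtke and van der Laan, 2018; Kim and Ramdas, 2024). Sign flipping is exact in any dimension under symmetry and without nuisance parameters; Hemerik, Goeman and Finos (2020) give asymptotic extensions. To our knowledge, none of these methods is known to reproduce the power function of the max-test with unrestricted $k$ and asymmetric errors.

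Representing a test as the final value of a bounded martingale is the idea of testing by betting (Shafer and Vovk, 2019). Koning and van Meer (2025) use the conditional rejection probability of a given test as such a martingale. Vor\'a\v cek and Orabona (2025) and Martinez-Taboada and Ramdas (2026) use horizon-dependent bets to approach Gaussian efficiency for a bounded scalar mean. Our size argument is of this kind. The difference is that we update an entire function of the remaining multipliers, and obtain a power bound free of the dimension. For consistency we add a screening step with vanishing size, following the power enhancement principle of Fan, Liao and Yao (2015). Its logarithmic form is in the spirit of Catoni (2012).

\subsubsection{Invariance Principles}

Without shrinkage, our recursion computes a multilinear extension of the oracle. Together with a slight damping of the data, this is the setting of Mossel, O'Donnell and Oleszkiewicz (2010), which motivated the construction. We need no condition on degrees or influences. Krzakala, Xu and Zdeborov\'a (2016) and Kunisky (2024) prove universality across known noise channels, for mutual information and for low degree statistics respectively. Here the noise law is unknown. Our proof is a Lindeberg replacement argument with an entropy term added to the objective. Chernozhukov, Chetverikov, Kato and Koike (2026a) also use an entropy perturbation to absorb Taylor errors, in a different argument. For the role of the rate $n^{-1/4}$ and of a known variance in regression testing, see Ingster, Tsybakov and Verzelen (2010).

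\medskip
Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ the maximum norm, and $\TV$ the total variation distance. $C$ is an absolute constant. $K$ is a finite constant that does not depend on $n$ or $k_{\theta,n}$ and may change from line to line. We write $awp1$ for ``with probability approaching one''. Except under Assumption \ref{as:fixed}, the data generating process may change with $n$.

\section{Replacing Multipliers by Data}\label{sec:rec}

The results of this section hold in finite samples and do not refer to model (\ref{model}).

\subsection{The Recursion}

Fix integers $J,b,N\ge1$ and a number $0<\tau\le1/(4\sqrt b)$. For $v\in\R^b$ write
\[
\bar v=v\,I\big(|v|\le1/(2\tau)\big).
\]
Let $\Gamma$ be the law of a vector $\eta\in\R^b$ of iid \emph{multipliers}, either standard normal or fair signs. For every unit vector $v$,
\begin{equation}\label{mult}
E\bar\eta=0,\qquad E(v'\bar\eta)^2\le1,\qquad E|v'\bar\eta|^3\le2 .
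\end{equation}
For $\mu=(\mu_1,\dots,\mu_J)\in\R^{Jb}$ with $\max_j|\mu_j|\le\tau/2$, define the probability measure
\begin{equation}\label{tilt}
\Q_\mu(d\eta_1,\dots,d\eta_J)=\prod_{j=1}^J(1+\mu_j'\bar\eta_j)\,\Gamma(d\eta_j).
\end{equation}
For sign multipliers and $b=1$, this is the law of independent signs with means $\mu_j$.

Let $Q_0=(Q_{0,r})_{r=1}^N$ be any measurable map from $\R^{Jb}$ to the probability vectors on $\{1,\dots,N\}$. It describes a randomized statistic of the multipliers. The law of that statistic under $\Q_\mu$ is
\[
\mathcal P_\mu=\int Q_0\,d\Q_\mu .
\]
The data are vectors $U_1,\dots,U_J\in\R^b$ with $|U_j|\le1/(2\tau)$, adapted to a filtration $(\G_j)$.

For $j=1,\dots,J$ we define a function $Q_j$ of the remaining multipliers $z\in\R^{(J-j)b}$. Fix $z$ and put
\begin{equation}\label{qD}
q_r=\int Q_{j-1,r}(\eta,z)\,\Gamma(d\eta),\qquad
D_r=\frac1{q_r}\int\bar\eta\,Q_{j-1,r}(\eta,z)\,\Gamma(d\eta).
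\end{equation}
Indices with $q_r=0$ are omitted from all sums, and get $Q_{j,r}(z)=0$. Let $\lambda=(\lambda_r)$ be the unique minimizer of $\sum_rq_r|\lambda_r-D_r|^2$ over the compact convex set
\[
\Lambda(q)=\Big\{\lambda:\ |\lambda_r|\le\tau\text{ for all }r,\quad\sum\nolimits_rq_r\lambda_r=0\Big\}.
\]
It is a measurable function of $(q,D)$. Set
\begin{equation}\label{update}
Q_{j,r}(z)=q_r\,(1+\lambda_r'U_j).
\end{equation}
This is again a probability vector, and $q$ and $\lambda$ are $\G_{j-1}$-measurable. The last vector $Q_J$ depends on the data alone. The \emph{output} of the recursion is a draw from $Q_J$, and its law is $\mathcal P=E[Q_J]$.

\subsection{Distribution of the Output}

The first result controls size.

\begin{lemma}\label{lm:null}
Let $\nu_j=E[U_j|\G_{j-1}]$. If every $\nu_j=0$, then $\mathcal P=\mathcal P_0$. More generally, let $\B_j$ be non-random orthogonal projections and $c>0$. If almost surely $U_j=\B_jU_j$, $\mathrm{Var}(U_j|\G_{j-1})\succeq c^2\B_j$ and $\sum_j|\nu_j|^2\le\kappa^2$, then $\TV(\mathcal P,\mathcal P_0)\le2\kappa/c$.
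\end{lemma}

The second controls power. It is the core of the paper, so we prove it here.

\begin{theorem}\label{th:transfer}
Let $0<\gamma\le1$, and let $\mu$ be non-random with $\max_j|\mu_j|\le\gamma\tau/2$. Suppose that almost surely, for every $j$ and every unit vector $v$,
\begin{equation}\label{cond}
\big|E[U_j|\G_{j-1}]-\mu_j\big|\le\nu,\qquad
E\big[(v'U_j)^2+2\tau|v'U_j|^3\,\big|\,\G_{j-1}\big]\le1-12\tau .
\end{equation}
Then, for every $Q_0$,
\[
\TV(\mathcal P,\mathcal P_\mu)\le\gamma\ln N+JNe^{-1/\gamma}+\frac{J\nu^2}{\gamma\tau}.
\]
\end{theorem}

\noindent\textbf{Proof.} Fix $A\subset\{1,\dots,N\}$. On probability vectors define
\[
V(x)=\sum_{r\in A}x_r-\gamma\sum_rx_r\ln x_r .
\]
We show that one step of the recursion can lower the expected value of $V$ only slightly.

\medskip\noindent\textbf{Step 1.} Fix $j$ and $z$, condition on $\G_{j-1}$, and write $U=U_j$ and $\mu=\mu_j$. Put $c_r=I(r\in A)+\gamma\ln(1/q_r)$ and $H(w)=(1+w)\ln(1+w)-w$. If $x_r=q_r(1+w_r)$ is a probability vector, then $\sum_rq_rw_r=0$ and
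\begin{equation}\label{expand}
V(x)=V(q)+\sum_rq_r\{c_rw_r-\gamma H(w_r)\}.
\end{equation}
For $|s|\le1$ and $w\ge-1$,
\begin{equation}\label{H}
H(s)\le\frac{s^2}2+|s|^3,\qquad
H(w)\ge sw-(e^s-1-s)\ge sw-\frac{s^2}2-|s|^3 .
\end{equation}
These follow from the power series and the fact that $e^s-1-s$ is the convex conjugate of $H$.

\medskip\noindent\textbf{Step 2.} On the data side, $w_r=\lambda_r'U$ lies in $[-1/2,1/2]$. By (\ref{cond}), (\ref{H}) and $|\lambda_r|\le\tau$, we have $EH(\lambda_r'U)\le(1/2-6\tau)|\lambda_r|^2$. Hence
\begin{equation}\label{data}
EV(Q_j(z))\ge V(q)+\sum_rq_r\big\{c_r\lambda_r'EU-\gamma(\tfrac12-6\tau)|\lambda_r|^2\big\}.
\end{equation}

\noindent\textbf{Step 3.} On the multiplier side, let $\eta\sim\Gamma$, $W_r=Q_{j-1,r}(\eta,z)/q_r-1$ and $\chi=\mu'\bar\eta$. Then $EW_r=0$, $E[\bar\eta W_r]=D_r$ and $|\chi|\le1/4$. Use the lower bound in (\ref{H}) with $s=\lambda_r'\bar\eta/(1+\chi)$, for which $|s|\le2/3$:
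\[
(1+\chi)H(W_r)\ge\lambda_r'\bar\eta\,W_r-\frac{(\lambda_r'\bar\eta)^2}{2(1+\chi)}-\frac{|\lambda_r'\bar\eta|^3}{(1+\chi)^2}.
\]
Now $(1+\chi)^{-1}\le1+\frac43|\chi|$ and $(1+\chi)^{-2}\le\frac{16}9$. By (\ref{mult}) and H\"older's inequality, $E[(\lambda_r'\bar\eta)^2|\chi|]\le\tau|\lambda_r|^2$ and $E|\lambda_r'\bar\eta|^3\le2\tau|\lambda_r|^2$. Since $\frac23+\frac{32}9<5$,
\[
E[(1+\chi)H(W_r)]\ge\lambda_r'D_r-(\tfrac12+5\tau)|\lambda_r|^2 .
\]
Therefore, by (\ref{expand}),
\begin{equation}\label{ref}
E[(1+\chi)V(Q_{j-1}(\eta,z))]\le V(q)+\sum_rq_r\big\{c_r\mu'D_r-\gamma\lambda_r'D_r+\gamma(\tfrac12+5\tau)|\lambda_r|^2\big\}.
\end{equation}

\noindent\textbf{Step 4.} Let $\mathcal E$ be the left side of (\ref{data}) minus the left side of (\ref{ref}). Then
\begin{equation}\label{diff}
\mathcal E\ge\sum_rq_rc_r(\lambda_r'EU-\mu'D_r)+\gamma\sum_rq_r\big\{\lambda_r'(D_r-\lambda_r)+\tau|\lambda_r|^2\big\}.
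\end{equation}
Put $\tilde c_r=I(r\in A)+\min\{\gamma\ln(1/q_r),1\}\in[0,2]$. We have
\[
0\le q_r(c_r-\tilde c_r)=\gamma q_r\max\{\ln(e^{-1/\gamma}/q_r),0\}\le e^{-1/\gamma}.
\]
Also $|D_r|\le1/(2\tau)$, so $|\lambda_r'EU-\mu'D_r|\le3/4$. Replacing $c_r$ by $\tilde c_r$ in (\ref{diff}) thus costs at most $Ne^{-1/\gamma}$.

Define $\lambda_r^*=(\tilde c_r-\sum_lq_l\tilde c_l)\mu/\gamma$. Because $|\mu|\le\gamma\tau/2$, we have $\lambda^*\in\Lambda(q)$. Moreover $\sum_rq_rD_r=E\bar\eta=0$, so $\sum_rq_r(D_r-\lambda_r)=0$. Using this and $|EU-\mu|\le\nu$,
\[
\mathcal E\ge\gamma\sum_rq_r(\lambda_r-\lambda_r^*)'(D_r-\lambda_r)+\sum_rq_r\big\{\gamma\tau|\lambda_r|^2-2\nu|\lambda_r|\big\}-Ne^{-1/\gamma}.
\]
The first sum is nonnegative, since $\lambda$ is the projection of $D$ on a convex set that contains $\lambda^*$. Completing the square in the second sum gives
\begin{equation}\label{onestep}
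\mathcal E\ge-\nu^2/(\gamma\tau)-Ne^{-1/\gamma}.
\end{equation}

\noindent\textbf{Step 5.} Let $\mathcal V_j$ be the expectation of $V(Q_j(z))$, with $z$ drawn independently of the data from the last $J-j$ factors of (\ref{tilt}). Integrating (\ref{onestep}) shows that its right side is a lower bound for $\mathcal V_j-\mathcal V_{j-1}$. Entropy lies in $[0,\ln N]$, so $\mathcal V_0\ge\mathcal P_\mu(A)$ and $\mathcal V_J\le\mathcal P(A)+\gamma\ln N$. Sum over $j$ and maximize over $A$. \QED

\begin{remark}
Nothing is assumed about $Q_0$. The statistic may be discontinuous and may aggregate any number of estimators. This is why $k_{\theta,n}$ does not appear in the bound.
\end{remark}

For normal multipliers and small signals, $\Q_\mu$ is close to a Gaussian shift.

\begin{lemma}\label{lm:gauss}
With normal multipliers and $\max_j|\mu_j|\le\tau/2$, we have $\TV(\Q_\mu,N(\mu,I))\le C\tau|\mu|$.
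\end{lemma}

\section{Max-Test and p-Value Computation}\label{sec:pvalue}

Let $(\F_t)_{t=0}^n$ be a filtration such that $\epsilon_t$ is $\F_t$-measurable and $x_1,\dots,x_n$ are $\F_0$-measurable.

\begin{assumption}[Errors]\label{as:err}
For some $p\ge4$, almost surely for all $t$,
\[
E[\epsilon_t|\F_{t-1}]=0,\qquad E[\epsilon_t^2|\F_{t-1}]\ge1/K,\qquad E[|\epsilon_t|^p|\F_{t-1}]\le K .
\]
\end{assumption}

\begin{remark}
The independent sub-exponential errors of Hill (2020, Assumption 5) satisfy this for every $p$.
\end{remark}

\subsection{Construction}

Choose a block length $b$ and a number $\tau$, both depending on $n$, such that
\begin{equation}\label{tune}
\tau\ge(b/n)^{1/4},\qquad n(\sqrt b\,\tau)^{2p-3}\ln^2n\to0 .
\end{equation}
For example, $b=\lceil\ln^2n\rceil$ and $\tau=(b/n)^{1/4}$ work for $p=4$. If Assumption \ref{as:err} holds for all $p$, the second condition is met whenever $\sqrt b\,\tau\le n^{-\varepsilon}$ for some $\varepsilon>0$. Choose also a number of simulations $\mathcal M\to\infty$ with $\mathcal M\le n$, and $\omega_n\to\infty$ with $\omega_n\le\ln n$. Put $\rho=1-\tau\ln n$. We take $n$ large enough that $\tau\le1/(4\sqrt b)$ and $\rho\ge1/2$.

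\paragraph{Residuals.} Let $J=\lfloor(n-\sqrt n\ln^2n)/b\rfloor$ and $n_0=n-Jb\sim\sqrt n\ln^2n$. The first $n_0$ observations form a pilot sample. From it we obtain $\F_{n_0}$-measurable estimators $\hat\delta$ and $\hat\sigma>0$, for example restricted least squares and its root mean squared residual. The other observations form $J$ consecutive blocks of length $b$. For $v\in\R^n$, $v_{[j]}$ denotes block $j$. Define
\[
\hat f_t=f(x_t,\hat\delta,0),\qquad
\hat g_t=\frac{\partial f}{\partial\delta}(x_t,\hat\delta,0),\qquad
\hat w_{i,t}=\frac{\partial f}{\partial\theta_i}(x_t,\hat\delta,0),\qquad
e_t=\frac{y_t-\hat f_t}{\hat\sigma},
\]
assuming that the derivatives exist.

Among vectors $v\in\R^n$ that vanish on the pilot sample, let $\M$ be the orthogonal projection on those with $\sum_tv_t\hat g_t=0$. Let $\B$ be the orthogonal projection on those for which this sum is zero within every block. Then $\B=\B\M$, and $\B$ acts on block $j$ as a projection $\B_j$ of rank at least $b-k_\delta$. Set
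\[
u_j=\B_je_{[j]},\qquad U_j=\rho\,\bar u_j,\qquad\G_j=\F_{n_0+jb}.
\]

\paragraph{The oracle p-value.} We regard $\T_n$, including its weights, as a measurable function of the response vector and the covariates, with values in $[0,\infty]$. Draw independent multiplier vectors $\eta^{(1)},\dots,\eta^{(\mathcal M)}\in\R^n$. For $z\in\R^n$ let
\[
p_n^\circ(z)=\frac1{\mathcal M}\sum_{l=1}^{\mathcal M}I\Big(\T_n(\hat f+\hat\sigma\eta^{(l)})>\T_n(\hat f+\hat\sigma z)\Big),
\]
with ties broken by iid uniform labels. If $z$ is itself an independent multiplier vector, then $p_n^\circ(z)$ is uniform on $\{0,1/\mathcal M,\dots,1\}$ by exchangeability.

\paragraph{The corrected p-value.} Take $N=\mathcal M+1$. Let $Q_0(z_{[1]},\dots,z_{[J]})$ be the law of $p_n^\circ(z)$ when the first $n_0$ entries of $z$ are independent multipliers. Run the recursion (\ref{qD})--(\ref{update}) on $U_1,\dots,U_J$, and call its output $\check p_n$.

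\paragraph{Screening.} Let $a_i=\M\hat w_i/|\M\hat w_i|$, with $0/0=0$, and $\ell_i=\sqrt{2\ln i}+\omega_n$. Let $\mathcal S_n$ be the event that, for some $i\le k_{\theta,n}$ and $a\in\{a_i,-a_i\}$,
\begin{equation}\label{screen}
\sum_t\ln\max\{1+\ell_ia_te_t,\tfrac12\}>\frac{\ell_i^2}2+\ell_i+\omega_n\ell_i^4\sum_ta_t^4 .
\end{equation}
The final p-value is $\hat p_n=0$ on $\mathcal S_n$, and $\hat p_n=\check p_n$ otherwise. We reject at level $\alpha$ when $\hat p_n<\alpha$.

\subsection{Size and Power}

The two remaining assumptions involve only finitely many parameters at a time.

\begin{assumption}[Null Model]\label{as:null}
\ 

\noindent a. $f(x_t,\cdot,0)$ is twice continuously differentiable on a convex set containing $\delta_0$ and $\hat\delta$. Its first two derivatives are bounded there in norm by $F_t$, where $\sum_tF_t^4=O_p(n)$.

\noindent b. $\hat\delta-\delta_0=O_p(n_0^{-1/2})$ and $\hat\sigma+1/\hat\sigma=O_p(1)$.
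\end{assumption}

\begin{assumption}[Fixed Alternative]\label{as:fixed}
$\beta_0$ is fixed, $\theta_0\ne0$, and $k_{\theta,n}\to k_\theta$.

\noindent a. There is a loss $\mathcal L$ whose gradient vanishes only at $\beta_0$, and a point $\delta^{(0)}$ with $(\partial/\partial\delta)\mathcal L(\delta^{(0)},0)=0$.

\noindent b. For each fixed $i$, with $s_t=[\hat g_t',\hat w_{i,t}]'$ and sums over $t>n_0$,
\[
\frac1n\sum(y_t-\hat f_t)s_t\overset p\to-\frac{\partial\mathcal L(\delta^{(0)},0)}{\partial[\delta',\theta_i]'},\qquad
\frac1n\sum\big\{|s_t|^4+(y_t-\hat f_t)^4\big\}=O_p(1).
\]
Moreover $(n^{-1}\sum\hat g_t\hat g_t')^{-1}=O_p(1)$ and $\hat\sigma+1/\hat\sigma=O_p(1)$.
\end{assumption}

\begin{remark}
Assumption \ref{as:null}.b is the usual rate for restricted least squares; compare Hill (2020, Lemma A.6). Assumption \ref{as:fixed}.a is his identification condition, with an interior restricted minimizer. Assumption \ref{as:fixed}.b is a law of large numbers for squared error loss, and need not hold uniformly in $i$.
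\end{remark}

To describe power, define the signal $m$, the standardized mean $d$ of the residuals, and its projection $\mu$:
\[
m_t=f(x_t,\beta_0)-f(x_t,\delta_0,0),\qquad d_t=\frac{f(x_t,\beta_0)-\hat f_t}{\hat\sigma},\qquad\mu=\B d .
\]
When $z\in\R^n$ is drawn from $\Q_{\rho\mu}$, its first $n_0$ entries are ordinary multipliers.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:err} and (\ref{tune}) hold. The following statements hold for every sequence $k_{\theta,n}\in\mathbb N\cup\{\infty\}$ and all weights.

\medskip\noindent a. Under $H_0$ and Assumption \ref{as:null}, $\sup_{0<\alpha<1}|P(\hat p_n<\alpha)-\alpha|\to0$.

\medskip\noindent b. Under Assumption \ref{as:fixed}, $P(\hat p_n<\alpha)\to1$ for every $\alpha\in(0,1)$.

\medskip\noindent c. Suppose that, for a constant $\sigma$,
\begin{equation}\label{var}
E[\epsilon_t^2|\F_{t-1}]\le\sigma^2\ \text{ for all }t,\qquad\hat\sigma=\sigma+O_p(\tau),
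\end{equation}
and that $\max_j|\mu_{[j]}|=o_p(\tau/\ln n)$. Then, conditionally on $\F_{n_0}$,
\begin{equation}\label{oracle}
\TV\big(\text{law of }\check p_n,\ \text{law of }p_n^\circ(z)\big)\overset p\to0,\qquad\text{where }z\sim\Q_{\rho\mu}.
\end{equation}

\noindent d. Use normal multipliers and $\tau=(b/n)^{1/4}$. Let Assumption \ref{as:null} and (\ref{var}) hold, and let $|m|_\infty=o_p((nb)^{-1/4}/\ln n)$. Then (\ref{oracle}) holds with $z\sim N(\B m/\sigma,I_n)$.

\medskip\noindent Since $\hat p_n\le\check p_n$, in (c) and (d) the power of $\hat p_n$ is at least that of the oracle, up to $o_p(1)$ uniformly in $\alpha$.
\end{theorem}

\begin{remark}
Parts (a) and (b) are the two conclusions of Hill's Theorem 4.8, now with no bound on $k_{\theta,n}$. Parts (c) and (d) restrict neither the sparsity of $\theta_0$ nor the correlations of the $\hat\theta_i$. They do not require contiguity: $|m|$ may diverge polynomially.
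\end{remark}

\begin{remark}\label{rm:complete}
The proof of (c) applies to any initial statistic, and this identifies the power that can be guaranteed in the model. Take $k_\delta=0$, $b=1$, $\hat\sigma=\sigma=1$, no pilot sample and sign multipliers. Start the recursion from an arbitrary test $\varphi$, with $N=2$, and let $|m|_\infty\le\tau/\ln^2n$. Under every admissible error law, the new test rejects at $m$ with the probability that $\varphi$ rejects when $y_t-f(x_t,0)$ are independent signs with means $\rho m_t$, up to $o(1)$. These sign laws are themselves admissible. So they are least favorable in every dimension, up to the factor $\rho\to1$.
\end{remark}

\subsection{Sharpness}

One design shows both that the wild bootstrap must be replaced and that the exponent in (d) is optimal. Let $k_\delta=0$, let the model be linear, and let its $k_\theta=k_{\theta,n}=2^n$ regressors be the vectors in $\{-1,1\}^n$. Use ordinary least squares, flat weights and normal multipliers, with $\hat\sigma=1$ in $p_n^\circ$. Let the errors be iid $N(0,1)$, and let $\Phi$ be their distribution function.

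\begin{theorem}\label{th:sharp}
In this design:

\medskip\noindent a. Under $H_0$, the wild bootstrap p-value of Hill (2020) tends to zero in probability.

\medskip\noindent b. Fix $c>0$, and consider the $2^n$ alternatives with one coefficient equal to $cn^{-1/4}$ and the rest zero. Against each of them the oracle has the same power, which tends to
\[
\Phi\big(\Phi^{-1}(\alpha)+c^2/\sqrt{2\pi-4}\big)>\alpha .
\]
Any test with asymptotic level $\alpha$ for all arrays of iid errors that satisfy Assumption \ref{as:err} has average power at most $\alpha+o(1)$ against them.
\end{theorem}

Thus the Gaussian oracle cannot be matched at radius $n^{-1/4}$, because it exploits the known variance. Theorem \ref{th:main}.c continues to apply beyond that radius.

\section{Example: Linear Regression}\label{sec:example}

Let $y_t=\delta_0'x_{\delta,t}+\theta_0'x_{\theta,t}+\epsilon_t$ with iid $x_t$, $|x_{\delta,t}|\le K$ and $E[x_{\delta,t}x_{\delta,t}']\succeq I/K$. Let Assumption \ref{as:err} hold with $E[\epsilon_t^2|\F_{t-1}]=\sigma^2$. Suppose $m_t=\theta_0'x_{\theta,t}$ satisfies $|m_t|\le\Delta_n$ almost surely, where $\Delta_n\to0$. Use ordinary least squares throughout, with flat weights or inverse standard errors.

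With normal multipliers, the law of $p_n^\circ(z)$ does not depend on $(\hat\delta,\hat\sigma)$. It is also unchanged when a linear combination of the nuisance regressors is added to $z$. Hence
\[
\Pi_n(\alpha)=P\big(p_n^\circ(m/\sigma+\eta)<\alpha\,\big|\,\F_0\big),\qquad\eta\sim N(0,I_n),
\]
is the power of the exact Monte Carlo max-test on the full sample, under Gaussian errors with known variance. It involves no blocks and no pilot sample.

\begin{lemma}\label{lm:linear}
Let (\ref{tune}) hold.

\medskip\noindent a. If $\sqrt b\,\Delta_n\ln n=o(\tau)$, the conditions of Theorem \ref{th:main}.c hold.

\medskip\noindent b. Use normal multipliers and $\tau=(b/n)^{1/4}$. Suppose $(nb)^{1/4}\Delta_n\ln n\to0$, and either $k_\delta=0$ or $n\Delta_n^2/b\to0$. Then for every $k_{\theta,n}\le\infty$,
\[
\sup_\alpha\big|P(\check p_n<\alpha|\F_0)-\Pi_n(\alpha)\big|\overset p\to0 .
\]

\noindent c. Let $k=k_{\theta,n}$ satisfy $\omega_n^2=o(\ln k)$ and $\omega_n\ln k=o(n)$. Suppose that for some $i=i_n\le k$ and fixed $\varepsilon>0$ we have $|a_i|_\infty=O_p(n^{-1/2})$ and $|a_i'm|\ge(1+\varepsilon)\sigma\sqrt{2\ln k}$ $awp1$. Then $P(\hat p_n=0)\to1$.
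\end{lemma}

\begin{remark}
Without nuisance parameters, take $b=1$. Part (b) then covers $\Delta_n=o(n^{-1/4}/\ln n)$ with four moments. With nuisance parameters and all moments, $b=\lfloor n^{1/3-\varepsilon}\rfloor$ covers $\Delta_n=O(n^{-1/3-\varepsilon})$. This includes signals of order $\sqrt{\ln k/n}$ for $\ln k\le n^{1/3-2\varepsilon}$. With all moments, (a) covers $\Delta_n=n^{-\varepsilon}$ for any $\varepsilon>0$, for suitable $b$ and $\tau$. Since $\omega_n$ may diverge arbitrarily slowly, (c) retains the usual detection threshold $\sqrt{2\ln k}$ whenever $k\to\infty$ and $\ln k=o(n)$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The number of zero restrictions places no limit on the exact asymptotic calibration of a test built from the max-statistic. Under homoscedasticity the power function of an exact oracle can be kept as well, in any dimension and without knowledge of the error law. Three questions remain open: whether such a p-value can be computed in polynomial time, whether an oracle that knows an arbitrary pattern of heteroscedasticity can be matched, and whether lagged dependent variables can be allowed among the covariates.

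\appendix
\section{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Lemma \ref{lm:null}.} Fix $A$ and let $X_j=\int\sum_{r\in A}Q_{j,r}\,d\Gamma^{J-j}\in[0,1]$. Then $X_0=\mathcal P_0(A)$ and $EX_J=\mathcal P(A)$. By (\ref{update}),
\[
X_j-X_{j-1}=h_j'U_j,\qquad h_j=\int\sum_{r\in A}q_r\lambda_r\,d\Gamma^{J-j},
\]
and $h_j$ is bounded and $\G_{j-1}$-measurable. This proves the first claim.

For the second, replace $h_j$ by $\B_jh_j$ and put $S^2=E\sum_j|h_j|^2$. By the Cauchy--Schwarz inequality, $\sum_jh_j'\nu_j$ has $L_2$ norm at most $\kappa S$. Hence $|EX_J-X_0|\le\kappa S$. The martingale
\[
\sum_jh_j'(U_j-\nu_j)=X_J-X_0-\sum_jh_j'\nu_j
\]
has $L_2$ norm at least $cS$ and at most $1+\kappa S$. If $\kappa\le c/2$, this gives $S\le2/c$. Otherwise the claim is trivial. \QED

\noindent\textbf{Proof of Lemma \ref{lm:gauss}.} Let $L_j=\exp(\mu_j'\eta-|\mu_j|^2/2)$. Since $1+\mu_j'\bar\eta\ge3/4$, the $\chi^2$ divergence of $N(\mu_j,I)$ from the $j$th factor of $\Q_\mu$ is at most
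\[
\tfrac43E(L_j-1-\mu_j'\bar\eta)^2\le\tfrac83\big(e^{|\mu_j|^2}-1-|\mu_j|^2\big)+\tfrac83E\big[(\mu_j'\eta)^2I(|\eta|>1/(2\tau))\big].
\]
We have $E|\eta|\le\sqrt b\le1/(4\tau)$, so Gaussian concentration gives $P(|\eta|>1/(2\tau))\le e^{-1/(32\tau^2)}\le C\tau^4$. By the Cauchy--Schwarz inequality and $|\mu_j|\le\tau$, the display is at most $C\tau^2|\mu_j|^2$. Kullback--Leibler divergence is bounded by $\chi^2$ divergence and adds over blocks. Pinsker's inequality completes the proof. \QED

The main theorem needs moment bounds for the block residuals.

\begin{lemma}\label{lm:mom}
Let Assumption \ref{as:err} and (\ref{tune}) hold, and fix $L\ge1$. On the $\F_{n_0}$-measurable event $\{1/L\le\hat\sigma\le L,\ \max_j|\mu_{[j]}|\le1\}$, for large $n$, all $j$ and all unit vectors $v$,
\[
E[|v'u_j|^p|\G_{j-1}]\le K,\qquad\big|E[U_j|\G_{j-1}]-\rho\mu_{[j]}\big|\le\nu,\qquad\mathrm{Var}(U_j|\G_{j-1})\succeq\B_j/K .
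\]
Here $K$ may depend on $L$, and $\nu=K(\sqrt b\,\tau)^{p-1}$ satisfies $J\nu^2/\tau=o(1/\ln^2n)$.
\end{lemma}

\noindent\textbf{Proof.} Condition on $\G_{j-1}$ and write $u_j=\mu_{[j]}+\B_j\epsilon_{[j]}/\hat\sigma$. The inequalities of Burkholder and Minkowski give $\|\sum_tv_t\epsilon_t\|_p^2\le K\sum_tv_t^2\|\epsilon_t\|_p^2$, which yields the first bound.

Minkowski's inequality also gives $E|u_j|^p\le Kb^{p/2}$, so $P(u_j\neq\bar u_j)\le K(\sqrt b\,\tau)^p$. By H\"older's inequality,
\[
E|v'(u_j-\bar u_j)|\le K(\sqrt b\,\tau)^{p-1},\qquad E|v'(u_j-\bar u_j)|^2\le K(\sqrt b\,\tau)^{p-2}\to0 .
\]
The first of these is the second bound. For unit $v$ in the range of $\B_j$, the variance of $v'u_j$ is $\hat\sigma^{-2}\sum_tv_t^2E\epsilon_t^2\ge1/K$. Together with the last display and $\rho\ge1/2$, this gives the third bound. Finally $J\le n/b$, so $J\nu^2/\tau\le Kn(\sqrt b\,\tau)^{2p-3}$, and (\ref{tune}) applies. \QED

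\noindent\textbf{Proof of Theorem \ref{th:main}.} We apply Section \ref{sec:rec} conditionally on $\F_{n_0}$, so that $Q_0$, $\B$, $\M$, $d$ and $\mu$ are fixed. Since $\hat\sigma+1/\hat\sigma=O_p(1)$, we may restrict to $1/L\le\hat\sigma\le L$ for an arbitrary fixed $L$.

Under Assumption \ref{as:null}, Taylor's theorem gives
\begin{equation}\label{taylor}
\hat\sigma d_t=m_t+\hat g_t'(\delta_0-\hat\delta)+\xi_t,\qquad|\xi_t|\le F_t|\hat\delta-\delta_0|^2 .
\end{equation}
Both $\B$ and $\M$ annihilate the middle term. Since $n_0\sim\sqrt n\ln^2n$,
\begin{equation}\label{rem}
|\xi|=O_p(1/\ln^2n),\qquad\max_j|\xi_{[j]}|\le\Big(b\sum_t\xi_t^4\Big)^{1/4}=O_p\big((b/n)^{1/4}/\ln^2n\big).
\end{equation}

\noindent\textbf{Claim (a).} Here $m=0$, so $|\mu|\le|\M d|\le|\xi|/\hat\sigma=o_p(1)$. Apply Lemmas \ref{lm:null} and \ref{lm:mom} with $\kappa=|\mu|+\sqrt J\nu=o_p(1)$. The conditional law of $\check p_n$ is then within $o_p(1)$ in total variation of $\mathcal P_0$, the uniform law on $\{0,1/\mathcal M,\dots,1\}$. Since $\mathcal M\to\infty$, it remains to show $P(\mathcal S_n)\to0$.

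We have $|d|_\infty\le\max_tF_t\,|\hat\delta-\delta_0|/\hat\sigma=O_p(n^{1/4}n_0^{-1/2})=o_p(1)$. Restrict to the event that $|d|_\infty\le1$ and $|\M d|\le1$. On it, $E[e_t^4|\F_{t-1}]\le K$ for $t>n_0$, and $|a_i'd|\le1$ for all $i$.

The minimum of $x^4+x+1/2$ is $1/2-3\cdot4^{-4/3}>0$. Hence $\max\{1+x,1/2\}\le1+x+x^4$ for all $x$. For $a=\pm a_i$, iterated conditioning gives
\[
E\Big[\prod_t\max\{1+\ell_ia_te_t,\tfrac12\}\,\Big|\,\F_{n_0}\Big]\le\exp\Big(\ell_ia'd+K\ell_i^4\sum_ta_t^4\Big).
\]
Once $\omega_n\ge K$, Markov's inequality bounds the conditional probability of (\ref{screen}) by $e^{-\ell_i^2/2}$. The union over both signs and all $i\in\mathbb N$ therefore has conditional probability at most
\[
2e^{-\omega_n^2/2}\sum_{i=1}^\infty i^{-1}e^{-\omega_n\sqrt{2\ln i}} .
\]
The series is bounded uniformly in $\omega_n\ge1$, so this tends to zero.

\medskip\noindent\textbf{Claim (b).} For all $x$ we have $\ln\max\{1+x,1/2\}\ge x-x^2/2-|x|^3$. For $x\ge-1/2$ this is a Taylor bound, and for $x<-1/2$ it follows because the right side is increasing there. Thus $\mathcal S_n$ occurs whenever, for some $i\le k_{\theta,n}$ and $a=a_i$,
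\begin{equation}\label{fire}
|a'e|>\frac{\ell_i}2\Big(1+\sum_ta_t^2e_t^2\Big)+1+\ell_i^2\sum_t|a_te_t|^3+\omega_n\ell_i^3\sum_ta_t^4 .
\end{equation}
Since $\theta_0\ne0$, Assumption \ref{as:fixed}.a gives a fixed $i$ with $c=-(\partial/\partial\theta_i)\mathcal L(\delta^{(0)},0)\ne0$. Eventually $i\le k_{\theta,n}$.

Put $v=\M\hat w_i$. For $t>n_0$ we have $v_t=\hat w_{i,t}-\hat g_t'\hat\zeta$, where the regression coefficient $\hat\zeta$ is $O_p(1)$. By Assumption \ref{as:fixed}, $v'(y-\hat f)/n\overset p\to c$ and $\sum_tv_t^4=O_p(n)$. The Cauchy--Schwarz inequality then shows that $|v|^2/n$ and $n/|v|^2$ are both $O_p(1)$, and that $\sum_ta_t^2e_t^2=O_p(1)$. So the left side of (\ref{fire}) has exact order $\sqrt n$ in probability, while the right side is $O_p(\ln^4n)$.

\medskip\noindent\textbf{Claim (c).} Apply Theorem \ref{th:transfer} with mean vector $\rho\mu$ and
\[
\gamma=\max\Big\{2\max_j|\mu_{[j]}|/\tau,\ 1/\ln^2n\Big\}=o_p(1/\ln n).
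\]
Lemma \ref{lm:mom} gives the first condition in (\ref{cond}). The conditional covariance of $\epsilon_{[j]}$ is diagonal and at most $\sigma^2I$. Hence the left side of the second condition is at most
\[
\rho^2\big(\sigma^2/\hat\sigma^2+\max_j|\mu_{[j]}|^2\big)+K\tau\le(1-\tau\ln n)(1+O_p(\tau))+K\tau,
\]
which is below $1-12\tau$ $awp1$. Since $J\le n$ and $N\le n+1$, both $\gamma\ln N$ and $JNe^{-1/\gamma}$ are $o_p(1)$. Finally $J\nu^2/(\gamma\tau)\le J\nu^2\ln^2n/\tau\to0$ by Lemma \ref{lm:mom}.

\medskip\noindent\textbf{Claim (d).} By (\ref{taylor}), $\mu=\B(m+\xi)/\hat\sigma$. We have $|m_{[j]}|\le\sqrt b\,|m|_\infty=o_p(\tau/\ln n)$. With (\ref{rem}), this shows that (c) applies. Moreover
\[
\tau\ln n\,|m|\le(nb)^{1/4}\ln n\,|m|_\infty=o_p(1).
\]
By (\ref{var}) and (\ref{rem}), it follows that $\tau|\mu|=o_p(1)$ and $|\rho\mu-\B m/\sigma|=o_p(1)$. Now use Lemma \ref{lm:gauss} and the bound $\TV(N(u,I),N(v,I))\le|u-v|$. \QED

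\noindent\textbf{Proof of Theorem \ref{th:sharp}.} In this design $\T_n(y)=n^{-1/2}\sum_t|y_t|$.

\medskip\noindent\textbf{Claim (a).} Under $H_0$, $\T_n/\sqrt n\overset p\to\sqrt{2/\pi}$. The wild bootstrap response is $y_t\eta_t$, so each bootstrap statistic divided by $\sqrt n$ tends to $2/\pi<\sqrt{2/\pi}$. The expected p-value therefore tends to zero.

\medskip\noindent\textbf{Claim (b).} Put $\Delta=cn^{-1/4}$. Under each alternative the $|y_t|$ are iid with the law of $|\epsilon_t+\Delta|$. Their mean is $\sqrt{2/\pi}(1+\Delta^2/2)+O(\Delta^4)$, and their variance tends to $1-2/\pi$. By Lyapunov's theorem,
\[
Z_n=\frac{\T_n-\sqrt{2n/\pi}}{\sqrt{1-2/\pi}}\overset d\to N\Big(\frac{c^2}{\sqrt{2\pi-4}},1\Big).
\]
The same holds with $c=0$ for the simulated statistics. Since $\mathcal M\to\infty$, $p_n^\circ(y)=1-\Phi(Z_n)+o_p(1)$, which gives the stated power.

Averaged over the $2^n$ alternatives, the $y_t$ are iid with law $\frac12N(\Delta,1)+\frac12N(-\Delta,1)$. This is a null model that satisfies Assumption \ref{as:err}. The average power of any test equals its rejection probability under that null. \QED

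\noindent\textbf{Proof of Lemma \ref{lm:linear}.} Both $x_{\delta,t}\epsilon_t$ and $\epsilon_t^2-\sigma^2$ are martingale differences with bounded variances, and the pilot Gram matrix divided by $n_0$ has an $O_p(1)$ inverse. Hence
\begin{equation}\label{pilot}
|\hat\delta-\delta_0|+|\hat\sigma-\sigma|=O_p(n_0^{-1/2}+\Delta_n).
\end{equation}

\noindent\textbf{Claim (a).} The right side of (\ref{pilot}) is $O_p(\tau)$. Also $\mu=\B m/\hat\sigma$, so $|\mu_{[j]}|\le\sqrt b\,\Delta_n/\hat\sigma$.

\medskip\noindent\textbf{Claim (b).} Now $n_0\Delta_n^2\to0$. By (\ref{pilot}), Assumption \ref{as:null} and (\ref{var}) hold, so Theorem \ref{th:main}.d applies.

Let $\tilde m_t$ be the residual from the population regression of $m_t$ on $x_{\delta,t}$. Then $|\tilde m_t|\le K\Delta_n$ and $\B m=\B\tilde m$. Replacing $m$ by $\tilde m$ leaves $\Pi_n$ unchanged. It therefore suffices to show $E|\tilde m-\B\tilde m|^2\to0$.

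The pilot sample contributes at most $Kn_0\Delta_n^2$, and if $k_\delta=0$ there is no other term. Otherwise, let $X_j$ be the nuisance regressor matrix of block $j$. By Chebyshev's inequality, $X_j'X_j\succeq bI/K$ except on an event of probability at most $K/b$. Hence
\[
E|(I-\B_j)\tilde m_{[j]}|^2\le\frac Kb\,E|X_j'\tilde m_{[j]}|^2+\frac Kb\cdot b\Delta_n^2\le K\Delta_n^2,
\]
because $X_j'\tilde m_{[j]}$ is a sum of $b$ iid centered terms bounded by $K\Delta_n$. The blocks contribute at most $Kn\Delta_n^2/b\to0$ in total. Bounded convergence replaces conditioning on $\F_{n_0}$ by conditioning on $\F_0$.

\medskip\noindent\textbf{Claim (c).} Put $a=a_i$, which is $\F_0$-measurable. Then $a'e=(a'm+a'\epsilon)/\hat\sigma$, with $a'\epsilon=O_p(1)$ and $\hat\sigma\overset p\to\sigma$. By (\ref{pilot}), $|d|_\infty\overset p\to0$. The sum $\sum_ta_t^2(\epsilon_t^2-\sigma^2)$ has conditional variance at most $K|a|_\infty^2$. It follows that
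\[
\sum_ta_t^2e_t^2\overset p\to1,\qquad\sum_t|a_te_t|^3=O_p(n^{-1/2}),\qquad\sum_ta_t^4=O_p(1/n).
\]
Since $\ell_i\le(1+o(1))\sqrt{2\ln k}$ and $\omega_n\ln k=o(n)$, the right side of (\ref{fire}) is at most $(1+o_p(1))\sqrt{2\ln k}$. The left side is at least $(1+\varepsilon-o_p(1))\sqrt{2\ln k}$. \QED

\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Catoni, O. (2012): ``Challenging the empirical mean and empirical variance: a deviation study,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48.

Chernozhukov, V., D. Chetverikov and K. Kato (2013): ``Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors,'' \emph{Annals of Statistics}, 41.

Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2026a): ``Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions,'' arXiv:2611.21474.

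Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2026b): ``High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap,'' arXiv:2612.39623.

Fan, J., Y. Liao and J. Yao (2015): ``Power enhancement in high-dimensional cross-sectional tests,'' \emph{Econometrica}, 83.

Ghysels, E., J. B. Hill and K. Motegi (2020): ``Testing a large set of zero restrictions in regression models, with an application to mixed frequency Granger causality,'' \emph{Journal of Econometrics}, 218.

Hemerik, J., J. J. Goeman and L. Finos (2020): ``Robust testing in generalized linear models by sign flipping score contributions,'' \emph{Journal of the Royal Statistical Society B}, 82.

Hill, J. B. (2020): ``Testing (infinitely) many zero restrictions,'' arXiv:2011.01983.

Hill, J. B. (2023): ``Testing many zero restrictions in a high dimensional linear regression setting,'' arXiv:2301.09172.

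Ingster, Y. I., A. B. Tsybakov and N. Verzelen (2010): ``Detection boundary in sparse regression,'' \emph{Electronic Journal of Statistics}, 4.

Kim, I. and A. Ramdas (2024): ``Dimension-agnostic inference using cross U-statistics,'' \emph{Bernoulli}, 30.

Koning, N. W. and S. van Meer (2025): ``Anytime validity is free: inducing sequential tests,'' preprint.

Krzakala, F., J. Xu and L. Zdeborov\'a (2016): ``Mutual information in rank-one matrix estimation,'' arXiv:1603.08447.

Kunisky, D. (2024): ``Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing,'' arXiv:2403.07862.

Lopes, M. E. and R. Masini (2026): ``High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance,'' arXiv:2611.17923.

Luedtke, A. R. and M. J. van der Laan (2018): ``Parametric-rate inference for one-sided differentiable parameters,'' \emph{Journal of the American Statistical Association}, 113.

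Martinez-Taboada, D. and A. Ramdas (2026): ``Gaussian-efficient testing by betting on the mean of bounded data,'' arXiv:2608.21694.

Mossel, E., R. O'Donnell and K. Oleszkiewicz (2010): ``Noise stability of functions with low influences: invariance and optimality,'' \emph{Annals of Mathematics}, 171.

Shafer, G. and V. Vovk (2019): \emph{Game-Theoretic Foundations for Probability and Finance}. Wiley.

Vor\'a\v cek, V. and F. Orabona (2025): ``STaR-Bets: sequential target-recalculating bets for tighter confidence intervals,'' preprint.

\end{document}
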